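# Is the Wasserstein Posterior Overconfident? An Exact Comparison with the Full Data Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein posterior (WASP) scales Bayesian inference by splitting the data, raising each subset likelihood to a power, and returning the Wasserstein barycenter of the subset posteriors. Existing theory bounds the size of its error as the subsets grow. We determine the direction of the error at every sample size. Among smooth scalar models with unimodal likelihoods, the WASP is below the full data posterior in convex order for all data sets and partitions if and only if three conditions hold: the model is a regular exponential family in its mean parametrization, the prior is conjugate, and the standard deviation is a concave function of the mean. Convexity reverses the order. For Bernoulli, Poisson, and negative binomial data, the WASP therefore has the correct mean, understates convex losses, and worsens as the subsets are split further. In the same models, the WASP of the natural parameter errs in the opposite direction: all its equal-tailed credible intervals are too long. We also find the limiting loss of coverage for rare events. With one expected event per subset, a 95% interval has coverage 87%.

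## 1 Introduction

Approximate posterior distributions are often used when the exact posterior is too expensive to compute, so their errors cannot be checked directly. It then helps to know whether an approximation reports too much uncertainty or too little. We study this question for the WASP (Srivastava et al., 2015; Srivastava, Li, and Dunson, 2018), which splits $n$ observations into $k$ subsets of size $m$ and combines the subset posteriors through their Wasserstein barycenter.

The available comparisons of the WASP with the full data posterior are asymptotic. Srivastava, Li, and Dunson (2018) obtain contraction rates and prove first order agreement in linear models. For linear functionals in regular models, Li, Srivastava, and Dunson (2017) show that the Wasserstein error is $o_p(m^{-1/2})$, and $o_p(n^{-1/2})$ if the subset maximum likelihood estimator is unbiased. Szabó and van Zanten (2019) study contraction and coverage in a nonparametric Gaussian model. These results do not give the sign of the error for a given data set.

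Related exact inequalities fall into two groups. The first compares distributions with a mixture. An average of quantiles has smaller variance than the mixture of its inputs (Lichtendahl et al., 2013), and a barycenter is below that mixture in convex order (Backhoff-Veraguas et al., 2022). In conjugate families, an argument of Yu (2011) places the full data posterior below the same mixture. The mixture is typically about $\sqrt k$ times wider than either distribution, and these bounds do not order the two. The second group concerns particular special functions. Berg and Pedersen (2008) prove that the gamma median is convex in the shape parameter, and Askitis (2021) proves that beta quantiles are log-concave in the first parameter.

Our question comes from an example in Srivastava, Li, and Dunson (2018). They split $10^7$ Bernoulli observations into 100 subsets and observe that the WASP fails when successes are rare. We show that this failure is the extreme case of an inequality that holds for every Bernoulli data set.

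Our contributions are as follows. First, in conjugate exponential families, we order the WASP of the mean parameter and the full data posterior according to the concavity or convexity of the square root of the variance function. The same result orders different partitions. Second, we prove that no other smooth scalar model with unimodal likelihoods admits such an ordering, whatever the prior or parametrization. Third, we show that in the concave case the error changes direction when the barycenter is taken in the natural parameter. Finally, we compute the limiting error for rare events, with no restriction on the growth of $k$. The main technical result is that the density-quantile function of an exponentially tilted log-concave law is concave in the tilt, under an explicit condition on the potential.

## 2 Preliminaries

### 2.1 Wasserstein barycenter and convex order

Given weights $w_j>0$ that sum to one, the barycenter $\overline\Pi$ of $\Pi_1,\ldots,\Pi_k$ minimizes $\sum_j w_jW_2^2(\cdot,\Pi_j)$, where $W_2$ is the Wasserstein distance for the Euclidean metric. It is unique if the $\Pi_j$ have densities and finite second moments (Agueh and Carlier, 2011). On the real line, its quantile function is

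$$Q_{\overline\Pi}(u)=\sum_{j=1}^k w_jQ_{\Pi_j}(u),\qquad 0<u<1.\tag{1}$$

We also use (1) as the definition when second moments are infinite.

We write $\Pi\le_{cx}\Pi'$ if $\int\phi\,d\Pi\le\int\phi\,d\Pi'$ for every convex $\phi$. This forces the means to be equal. For laws on $\mathbb R$ with equal finite means, each of the following is equivalent to $\Pi\le_{cx}\Pi'$ (Shaked and Shanthikumar, 2007, Section 3.A):

- the inequality holds for all functions $\phi(y)=(y-c)_+$;
- $\int_u^1Q_\Pi\le\int_u^1Q_{\Pi'}$ for all $u\in(0,1)$;
- there are $X\sim\Pi$ and $X'\sim\Pi'$ with $E(X'\mid X)=X$.

### 2.2 Subset posteriors in exponential families

Partition $Y_1,\ldots,Y_n$ into subsets of sizes $m_1,\ldots,m_k$, and set $w_j=m_j/n$. Subset posterior $j$ is proportional to the prior times the subset likelihood raised to the power $1/w_j$. For equal sizes the power is $k$, as in Minsker et al. (2014). The WASP of a parameter is the barycenter of its subset posteriors with weights $w_j$.

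We use the following assumptions.

**(A1)** The observations are iid from a regular exponential family $h(y)\exp\{\theta T(y)-\psi(\theta)\}$. That is, $T$ is nondegenerate and the natural parameter space $\Theta=(\alpha,\beta)$ is open.

The mean parameter $\mu=\psi'(\theta)$ ranges over an open interval $\mathcal M$. After discarding a null set, $T$ takes values in the closure of $\mathcal M$. The variance function is $V(\mu)=\psi''(\theta)$, and $\sigma(\mu)=V(\mu)^{1/2}$.

**(A2)** The prior is conjugate: $\pi(\theta)\propto\exp[n_0\{x_0\theta-\psi(\theta)\}]$, with $n_0>0$ and $x_0\in\mathcal M$.

Let $\overline T_j$ be the average of $T$ on subset $j$, and define

$$N=n+n_0,\qquad x_j=\frac{n\overline T_j+n_0x_0}{N},\qquad \bar x=\sum_jw_jx_j,\qquad f_x(\theta)\propto e^{N\{x\theta-\psi(\theta)\}}.$$

Subset posterior $j$ has density $f_{x_j}$, and the full data posterior has density $f_{\bar x}$. The posterior mean of $\mu$ under $f_x$ is $x$ (Diaconis and Ylvisaker, 1979). We denote the full data posterior and the WASP of $\mu$ by $\Pi_n$ and $\overline\Pi_n$.

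## 3 The direction of the error of the WASP

### 3.1 The mean parameter

**Theorem 1.** *Assume (A1) and (A2).*

1. *If $\sigma$ is concave, then $\overline\Pi_n\le_{cx}\Pi_n$ for every $n$, data set, and partition. More generally, if a second partition has WASP $\overline\Pi_n'$ and satisfies $\sum_jw'_j\delta_{x'_j}\le_{cx}\sum_jw_j\delta_{x_j}$, then*
$$\overline\Pi_n\le_{cx}\overline\Pi_n'\le_{cx}\Pi_n.$$
2. *If $\sigma$ is convex, then the inequalities between posteriors in part 1 are reversed.*
3. *In both cases, $\overline\Pi_n\ne\Pi_n$ unless $\sigma$ is affine or all the $\overline T_j$ are equal.*
4. *Conversely, if $\overline\Pi_n\le_{cx}\Pi_n$ for every data set split into two equal halves, then $\sigma$ is concave. If the reverse inequality holds for all such data sets, then $\sigma$ is convex.*

All proofs are in the appendices.

The condition on $\sigma$ is what a normal approximation suggests, because the barycenter of normal laws averages their standard deviations. The content of parts 1 and 2 is that this condition suffices at every sample size and for every convex function. The subset posteriors can be arbitrarily far from normal, as they are when a subset contains no successes.

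When $\sigma$ is concave, the WASP never overstates the posterior expectation of a loss that is convex in $\mu$. Part 1 also addresses the choice of $k$ and of the partition, two issues raised by Srivastava, Li, and Dunson (2018). Its hypothesis holds whenever the first partition refines the second, so further splitting can only increase the overconfidence. For equal subset sizes, it holds whenever the second vector of subset means is majorized by the first, so balancing the subsets can only reduce it.

The ordering also implies that the variance alone controls the whole error.

**Corollary 1.** *Assume (A1) and (A2), let $\sigma$ be concave, and let $\Pi_n$ have finite variance. If $R=\mathrm{sd}(\overline\Pi_n)/\mathrm{sd}(\Pi_n)$, then $R\le1$ and*

$$(1-R)^2\le\frac{W_2^2(\overline\Pi_n,\Pi_n)}{\mathrm{var}(\Pi_n)}\le1-R^2.$$

### 3.2 General scalar models

Assumptions (A1) and (A2) are necessary for a result like Theorem 1. Consider iid data with density $p(y\mid\xi)$, where $\xi$ is an arbitrary parameter in an open interval $\Xi$.

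**(B1)** For every $y$, $p(y\mid\xi)$ is positive and continuously differentiable in $\xi$. For every $\xi$, the score has mean zero and is not almost surely zero.

**(B2)** For every finitely supported probability measure $P$, the function $\ell_P(\xi)=\int\log p(y\mid\xi)P(dy)$ has at most one stationary point, and any such point is a maximum.

**(B3)** The prior has a positive, continuously differentiable density. The prior and all posteriors are proper and have finite means.

Conditions (B1) and (B2) cover exponential families in any smooth parametrization, and location families with smooth, strictly log-concave densities on $\mathbb R$.

**Theorem 2.** *Assume (B1)–(B3). The following are equivalent.*

1. *The WASP of $\xi$ is below the full data posterior of $\xi$ in convex order, for every $n$, data set, and partition into subsets of equal size.*
2. *(A1) and (A2) hold, $\xi$ is the mean parameter, and $\sigma$ is concave.*

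*The equivalence remains true with "above" and "convex" in place of "below" and "concave".*

The proof uses two classical ideas. One is Poincaré's characterization of exponential families by maximum likelihood estimators that are sample averages; see Duerinckx et al. (2014). The other is the characterization of conjugate priors by linear posterior means (Diaconis and Ylvisaker, 1979).

### 3.3 The natural parameter

The same subset draws can be combined on the scale of $\theta$, for example as log odds instead of probabilities. Let $Q_n$ and $\overline Q_n$ be the quantile functions of the full data posterior and the WASP of $\theta$. The next result does not require conjugacy.

**Theorem 3.** *Assume (A1), and let the subset posteriors be proper. Suppose that $\Psi=n\psi-\log\pi$ is of class $C^4$, satisfies $\Psi''>0$, and tends to infinity at any finite endpoint of $\Theta$. If $(\Psi'')^{-1/2}$ is convex, then*

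$$\overline Q_n(v)-\overline Q_n(u)\ge Q_n(v)-Q_n(u)\qquad\text{for all }0<u<v<1.$$

*The inequality is strict unless $(\Psi'')^{-1/2}$ is affine or all the $\overline T_j$ are equal. The hypotheses hold under (A2) if $\sigma$ is concave.*

For Bernoulli data with unequal subset proportions, the WASP is thus too concentrated on the probability scale and too dispersed on the log odds scale. Theorem 3 compares only the lengths of intervals, because the WASP of $\theta$ can also be displaced.

A nonconjugate example is a Poisson rate with a half-normal prior. Here $\Psi''=a+b$, with $a=ne^\theta$ and $b$ a positive multiple of $e^{2\theta}$. The second derivative of $(\Psi'')^{-1/2}$ has the sign of $3(\Psi''')^2-2\Psi''\Psi''''=a^2+2ab+4b^2$, which is positive.

### 3.4 Several parameters

**Corollary 2.**

1. *Suppose that the observations have $d$ independent components with independent priors. Let each component satisfy (A1) and (A2), with concave $\sigma$ and finite posterior variances. Then the joint WASP of the mean vector is below its full data posterior in the convex order on $\mathbb R^d$.*
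2. *For categorical data with a Dirichlet prior, form the joint WASP of the vector of cell probabilities. Under it, the total probability of any set of cells is below its full data posterior in convex order.*

The order in which one transforms and combines matters. Take two independent Poisson components, with observations $(1,0)$ and $(0,1)$ in separate subsets. Give both rates the same gamma prior and let its shape tend to zero. The subset posteriors of $N(\mu_1-\mu_2)$ converge in $W_2$ to the laws of $G$ and $-G$, where $G\sim\mathrm{Gamma}(2,1)$. The full data posterior converges to the standard Laplace law.

Consider the mean absolute deviation about the median, $\int_{1/2}^1Q-\int_0^{1/2}Q$, which is monotone in convex order. It equals 1 for the Laplace law. For the barycenter of $G$ and $-G$, it equals $2q^2e^{-q}=q^2/(1+q)$, where the median $q$ solves $(1+q)e^{-q}=1/2$. Since $q>5/3$, this exceeds $25/24$. However, $G$ is not symmetric, so the variance of the barycenter is less than the Laplace variance 2. For a small prior shape, the WASP computed directly for the contrast is therefore not comparable with its posterior, although Corollary 2 applies to the joint WASP.

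## 4 Examples

### 4.1 Standard families and consensus Monte Carlo

For comparison, we consider consensus Monte Carlo (Scott et al., 2016) with the fixed weights $w_j$. It draws $\mu_j$ independently from the posterior based on the unpowered likelihood of subset $j$ and the prior $\pi(\theta)^{w_j}$. Let $\Pi_n^C$ be the law of $\sum_jw_j\mu_j$. A comparison of Stein kernels, a standard technique (Ley et al., 2017), shows that $V$ now plays the role of $\sigma$.

**Proposition 1.** *Assume (A1) and (A2). If $V$ is concave, then $\Pi_n^C\le_{cx}\Pi_n$. If $V$ is convex, then $\Pi_n\le_{cx}\Pi_n^C$.*

Table 1 applies these results to the six families with quadratic variance functions. In these families, $\sigma''$ has the opposite sign to the discriminant of $V$.

**Table 1.** Approximate posteriors of $\mu$ relative to the full data posterior, in convex order.

| Family | $V(\mu)$ | WASP | Consensus |
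|---|---|---|---|
| Bernoulli | $\mu(1-\mu)$ | below | below |
| Poisson | $\mu$ | below | equal |
| Negative binomial | $\mu+\mu^2/\kappa$ | below | above |
| Normal | $1$ | equal | equal |
| Gamma | $\mu^2/\kappa$ | equal | above |
| Hyperbolic secant | $1+\mu^2$ | above | above |

### 4.2 Rare events

We now find the size of the error in the motivating example. For $K\sim\mathrm{Poisson}(\lambda)$, let

$$c(\lambda)=\lambda^{-1/2}E\sqrt K,\qquad c(0)=0,\qquad c(\infty)=1.$$

Jensen's inequality gives $c(\lambda)<1$ for finite $\lambda$. Let $\Phi$ be the standard normal distribution function.

**Theorem 4.** *Let the data be iid $\mathrm{Bernoulli}(p_n)$ with a fixed beta prior, split independently of their values into $k$ subsets of size $m$. Suppose that $p_n\to0$, $np_n\to\infty$, and $mp_n\to\lambda\in[0,\infty]$. After centering at $\bar x$ and dividing by $\mathrm{sd}(\Pi_n)$, the WASP converges to $\mathcal N\{0,c(\lambda)^2\}$ in $W_2$, in probability. Moreover,*

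$$W_2(\overline\Pi_n,\Pi_n)/\mathrm{sd}(\Pi_n)\to1-c(\lambda)$$

*in probability, and the coverage of the equal-tailed $1-\delta$ WASP interval tends to $2\Phi\{c(\lambda)\Phi^{-1}(1-\delta/2)\}-1$.*

In this regime, the WASP is accurate exactly when the expected number of events per subset diverges. For $0<\lambda<\infty$ it has the correct mean and an asymptotically normal shape, so its appearance gives no warning of the error.

Table 2 evaluates the limits at the settings of Srivastava, Li, and Dunson (2018). The last column is only a rough guide to their example, because just ten events are expected in total and the prior still matters.

**Table 2.** Limits in Theorem 4 at $\lambda=mp$, with $m=10^5$.

| $p$ | $10^{-3}$ | $10^{-4}$ | $10^{-5}$ | $10^{-6}$ |
|---|---|---|---|---|
| $\lambda$ | 100 | 10 | 1 | 0.1 |
| $c(\lambda)$ | 0.999 | 0.987 | 0.773 | 0.307 |
| Coverage of a 95% interval | 0.950 | 0.947 | 0.870 | 0.453 |

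Splitting the data does not by itself force this loss. In the same setting,

$$\frac{\mathrm{var}(\Pi_n^C)}{\mathrm{var}(\Pi_n)}=\frac{N+1}{N+k}\left\{1-\frac{k^{-1}\sum_j(x_j-\bar x)^2}{V(\bar x)}\right\}=1-O_p(m^{-1}).$$

Proposition 1 and the proof of Corollary 1 then give $W_2^2(\Pi_n^C,\Pi_n)/\mathrm{var}(\Pi_n)=O_p(m^{-1})$, whatever the value of $\lambda$.

## 5 Discussion

We have characterized the smooth scalar models with unimodal likelihoods in which the WASP is always overconfident in convex order, and those in which it is always conservative. The standard models for binary and count data belong to the first class. For these models, subsets should be balanced on the sufficient statistic, and $k$ should be chosen by counting events rather than observations.

Two questions remain open. First, Corollary 2 treats only sums of Dirichlet coordinates, and we do not know whether the joint WASP is below the Dirichlet posterior in the multivariate convex order. Second, Theorem 2 uses the equality of means that convex order requires. A comparison after centering may hold for a wider class of priors and for regression models, as Theorem 3 suggests.

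## Appendix A: Proofs of theorems

### A.1 Proof of Theorem 1

Let $Q_x$ be the quantile function of $f_x$, and let $I_N(x,u)=f_x\{Q_x(u)\}$. The density $f_x$ vanishes at both ends of $\Theta$, and $f_x'=-N(\psi'-x)f_x$. Integrating from $Q_x(u)$ to $\beta$ gives

$$\int_u^1\psi'\{Q_x(v)\}\,dv=(1-u)x+N^{-1}I_N(x,u).$$

The quantile function of $\mu$ under $f_x$ is $\psi'\circ Q_x$. By (1), both $\overline\Pi_n$ and $\Pi_n$ have mean $\bar x$, and

$$\int_u^1\big(Q_{\overline\Pi_n}-Q_{\Pi_n}\big)=\frac1N\Big\{\sum_jw_jI_N(x_j,u)-I_N(\bar x,u)\Big\}.\tag{2}$$

Since $d\mu/d\theta=\sigma^2(\mu)$, we have

$$\frac{d}{d\theta}\,\psi''(\theta)^{-1/2}=-\sigma'\{\psi'(\theta)\}.\tag{3}$$

Thus $(N\psi'')^{-1/2}$ is convex, concave, or affine exactly when $\sigma$ is concave, convex, or affine, respectively.

Apply Lemma 3 with $\Psi=N\psi$ and $z=Nx$. It shows that $I_N(\cdot,u)$ is concave if $\sigma$ is concave and convex if $\sigma$ is convex, strictly so unless $\sigma$ is affine. Parts 1–3 follow from (2), Jensen's inequality, and the assumed ordering of the two partitions.

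For part 4, let $x_N\to x\in\mathcal M$ as $N\to\infty$, and let $\psi'(\theta_N)=x_N$. Under $f_{x_N}$, the density of $s=\sqrt N(\theta-\theta_N)$ is proportional to

$$\exp\big[-N\{\psi(\theta_N+s/\sqrt N)-\psi(\theta_N)-x_Ns/\sqrt N\}\big].$$

This converges locally uniformly to $\exp\{-V(x)s^2/2\}$, and concavity of the exponent gives a uniform exponential tail bound. The normalized densities therefore converge locally uniformly, and their medians tend to zero. Hence

$$N^{-1/2}I_N(x_N,1/2)\to\sigma(x)/\sqrt{2\pi}.$$

Given $\mu_1,\mu_2\in\mathcal M$, the strong law provides data sets whose two halves satisfy $x_j\to\mu_j$. If $\overline\Pi_n\le_{cx}\Pi_n$ for all of them, then (2) at $u=1/2$ yields $\sigma(\mu_1)+\sigma(\mu_2)\le2\sigma\{(\mu_1+\mu_2)/2\}$. Since $\sigma$ is continuous, it is concave. The convex case is identical. ∎

### A.2 Proof of Theorem 2

By Theorem 1, it suffices to show the following. If the WASP with $k=n$ always has the same mean as the full data posterior, then (A1) and (A2) hold with $\mu=\xi$.

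Let $e_n(y)$ be the posterior mean of $\xi$ given $n$ copies of $y$. By hypothesis, the posterior mean given $n$ observations with empirical distribution $P$ is $\int e_n\,dP$. Below, $n\to\infty$ through the factorials. Every finitely supported $P$ with rational weights is then eventually an empirical distribution, and we call such a $P$ rational.

*Step 1: the maximum likelihood estimator is an average.* Let $\mathcal D$ be the set of finitely supported $P$ for which $\ell_P$ has a stationary point $\xi_P$. By (B2), $\ell_P'$ is positive to the left of $\xi_P$ and negative to the right. Hence, within the simplex on any finite set, $\mathcal D$ is relatively open and $\xi_P$ is continuous. By (B1), the score $s(y,\xi)$ takes both signs, so every $\xi$ equals $\xi_P$ for some two-point $P$.

For rational $P\in\mathcal D$, the posterior is proportional to $e^{n\ell_P}$ times a positive prior with finite mean. Unimodality gives $\int e_n\,dP\to\xi_P$. Fix one such $P_0$. For any $y$ and small rational $\epsilon>0$, we have $(1-\epsilon)P_0+\epsilon\delta_y\in\mathcal D$. It follows that $e_n(y)$ has a finite limit $T(y)$, which lies in the closure of $\Xi$. Therefore

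$$\xi_P=\int T\,dP\tag{4}$$

for rational $P\in\mathcal D$, and by continuity for all $P\in\mathcal D$.

*Step 2: the model is an exponential family.* Fix $\xi$. If $s(y,\xi)=0$, then (4) gives $T(y)=\xi$. If $s(y,\xi)>0>s(y',\xi)$, apply (4) to the mixture of $\delta_y$ and $\delta_{y'}$ whose mean score is zero. This gives

$$\frac{T(y)-\xi}{s(y,\xi)}=\frac{T(y')-\xi}{s(y',\xi)}.$$

Thus $T(y)-\xi=V(\xi)s(y,\xi)$ for all $y$, for some number $V(\xi)$. By (4), $T$ is not constant, so $V(\xi)\ne0$. The identity $\ell_P'(\xi)=(\xi_P-\xi)/V(\xi)$ shows that $V$ is positive and continuous.

Set $\theta=\int d\xi/V(\xi)$. Integrating the score gives

$$p(y\mid\xi)=h(y)e^{\theta T(y)-\psi(\theta)},\qquad\psi'(\theta)=\xi.$$

On the interior $(\alpha,\beta)$ of the natural parameter space, the mean of $T$ is strictly increasing and lies in $\Xi$. It already takes every value in $\Xi$ on $\theta(\Xi)$, so $\theta(\Xi)=(\alpha,\beta)$.

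*Step 3: the form of the prior.* Let $\pi$ be the prior density of $\theta$. It is positive and $C^1$, because $\psi$ is smooth. Take a rational $P$ with $x=\int T\,dP\in\Xi$, and let $\psi'(\theta_x)=x$. Then

$$n\Big(\int e_n\,dP-x\Big)=\frac{\int n(\psi'-x)e^{n(x\theta-\psi)}\pi\,d\theta}{\int e^{n(x\theta-\psi)}\pi\,d\theta}\longrightarrow(\log\pi)'(\theta_x).$$

To see the limit, integrate by parts on a compact neighborhood of $\theta_x$. The boundary terms and the integrals over the complement are exponentially small relative to the denominator.

The left side is affine in $P$. Using two-point measures and continuity, we find that $(\log\pi)'(\theta_x)$ is affine in $x\in\Xi$. Hence $\pi(\theta)\propto e^{a\theta-n_0\psi(\theta)}$ for some real $a$ and $n_0$.

*Step 4: the family is regular.* Suppose that $\beta$ and $\psi(\beta-)$ are finite. Then $T$ is unbounded above, so $\sup\Xi=\infty$. Let $f$ be the posterior density of $\theta$ for $P$ as in Step 3. Integrating $f'$ gives

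$$d_n(P):=f(\beta-)-f(\alpha+)=nx+a-(n+n_0)\int e_n\,dP,$$

which is affine in $P$. By Laplace's method, $n^{-1}\log f(\beta-)\to-D_\beta(x)$, where

$$D_\beta(x)=x\theta_x-\psi(\theta_x)-x\beta+\psi(\beta-),\qquad D_\beta'(x)=\theta_x-\beta<0.$$

For large $n$, $f(\alpha+)=0$ unless $\alpha$ and $\psi(\alpha+)$ are finite. In that case, the analogous exponent satisfies $D_\alpha(x)-D_\beta(x)=(\beta-\alpha)x+\text{constant}$. In either case, $d_n(P)=\exp\{-nD_\beta(x)+o(n)\}$ when $x$ is large.

Take rational $P_1$ and $P_3$ with large means $x_1<x_3$, and let $P_2$ be their average, with mean $x_2$. Affinity gives $d_n(P_2)\ge d_n(P_3)/2$ for large $n$. This contradicts $D_\beta(x_2)>D_\beta(x_3)$. The same argument applies at $\alpha$. Thus $\psi\to\infty$ at any finite endpoint, which proves (A1).

*Step 5: the range of the hyperparameters.* Suppose that $n_0\le0$. If $\Theta=\mathbb R$, then $\pi$ is log-convex and not integrable. If an endpoint is finite, then $\pi$ is bounded away from zero near it while $\int|\psi'|$ diverges there, so the prior has no finite mean. Hence $n_0>0$. Now $\pi$ vanishes at both ends of $\Theta$, and $\int\pi'=0$ shows that $a/n_0$ is the prior mean of $\xi$. This lies in $\Xi$, which proves (A2). ∎

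### A.3 Proof of Theorem 3

In the notation of Appendix B, the subset posteriors have tilts $z_j=n\overline T_j$, and the full data posterior has tilt $\bar z=\sum_jw_jz_j$. Propriety implies that $z_j\in\Psi'(\Theta)$. The quantile function for tilt $z$ has derivative $1/J(z,u)$. By convexity of the reciprocal and Lemma 3,

$$\overline Q_n'(u)=\sum_j\frac{w_j}{J(z_j,u)}\ge\frac1{\sum_jw_jJ(z_j,u)}\ge\frac1{J(\bar z,u)}=Q_n'(u).$$

The second inequality is strict under the stated conditions. Integrating proves the comparison, and the last assertion follows from (3). ∎

### A.4 Proof of Theorem 4

Write $p=p_n$. Under $f_x$, $\mu$ has the $\mathrm{Beta}\{Nx,N(1-x)\}$ law, with variance $V(x)/(N+1)$. Let $Z_x$ be its standardized quantile function, and set

$$\rho_j=\sigma(x_j)/\sigma(\bar x),\qquad\bar\rho=k^{-1}\sum_j\rho_j\le1.$$

The WASP, normalized as in the theorem, has quantile function $k^{-1}\sum_j\rho_jZ_{x_j}$.

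Let $\epsilon(L)$ be the supremum of the $W_2$ distance from $\mathcal N(0,1)$ over standardized beta laws with both shapes at least $L$. Asymptotic normality and equality of second moments give $\epsilon(L)\to0$ as $L\to\infty$. If one of the shapes for subset $j$ is below $L$, then $V(x_j)\le L/N$. Separating the two kinds of subsets gives

$$\Big\|k^{-1}\sum_j\rho_jZ_{x_j}-\bar\rho\,\Phi^{-1}\Big\|_{L^2(0,1)}\le\epsilon(L)+2\Big\{\frac{L}{NV(\bar x)}\Big\}^{1/2}.$$

Since $V(\bar x)/p\to1$ in probability and $Np\to\infty$, the left side tends to zero in probability. Likewise, $Z_{\bar x}\to\Phi^{-1}$ in $L^2$, in probability.

It remains to show that $\bar\rho\to c(\lambda)$. Let $X_j=\sigma(\overline T_j)/\sqrt p$. The bounds $|\sigma(x)-\sigma(x')|\le|x-x'|^{1/2}$ and $|x_j-\overline T_j|\le n_0/N$ give $\bar\rho=k^{-1}\sum_jX_j+o_p(1)$. Since $V$ is 1-Lipschitz,

$$E\big(X_1-\sqrt{1-p}\big)^2\le\frac{E(\overline T_1-p)^2}{pV(p)}=\frac1{mp}.\tag{5}$$

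The variance of $k^{-1}\sum_jX_j$ is therefore at most $1/(np)$, which tends to zero. For its mean, there are three cases.

- If $\lambda=\infty$, then $EX_1\to1$ by (5).
- If $\lambda=0$, use $\sqrt i\le i$ for integers $i\ge0$. This gives $EX_1\le E(m\overline T_1)/\sqrt{mp}=\sqrt{mp}\to0$.
- If $0<\lambda<\infty$, the Poisson limit theorem gives $X_1\Rightarrow(K/\lambda)^{1/2}$. The means converge because $EX_1^2\le1$.

This proves the two $W_2$ statements. Monotone functions that converge in $L^2$ to a continuous limit also converge pointwise on $(0,1)$. The normalized endpoints of the WASP interval therefore tend to $\pm c(\lambda)\Phi^{-1}(1-\delta/2)$ in probability. Finally, $(\bar x-p)/\mathrm{sd}(\Pi_n)\Rightarrow\mathcal N(0,1)$, which gives the coverage. ∎

### A.5 Proofs of Corollaries 1 and 2

By Theorem 1, there are $X\sim\overline\Pi_n$ and $X'\sim\Pi_n$ with $E(X'\mid X)=X$. Then $E(X'-X)^2=\mathrm{var}(X')-\mathrm{var}(X)$, which gives the upper bound in Corollary 1. The lower bound is the triangle inequality in $L^2$.

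For part 1 of Corollary 2, the squared $W_2$ distance is at least the sum of the squared distances between marginals, with equality for product measures. The unique joint WASP is therefore the product of the marginal WASPs. Apply Theorem 1 to one coordinate at a time, conditioning on the others.

For part 2, let $X$ follow the joint WASP. Construct $X_1,\ldots,X_k$ with the subset posterior laws so that each pair $(X,X_j)$ is optimally coupled. With $\overline X=\sum_jw_jX_j$,

$$\sum_jw_jE\|X-X_j\|^2=E\|X-\overline X\|^2+\sum_jw_jE\|\overline X-X_j\|^2.$$

Minimality forces $X=\overline X$ almost surely. For a scalar variable $Z$,

$$\int_u^1Q_Z=\inf_c\{(1-u)c+E(Z-c)_+\}$$

is a convex function of $Z$. Hence a sum of coordinates of $X$ is below the WASP of that sum in convex order. For a nonempty proper set of cells, the latter is the WASP in a Bernoulli model with a beta prior, and Theorem 1 applies. ∎

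### A.6 Proof of Proposition 1

Fix $c\in\mathcal M$ and let $\phi(\mu)=(\mu-c)_+$. Use the operator $S$ of Appendix B for the density $f_{\bar x}$, and define $H\{\psi'(\theta)\}=S(\phi\circ\psi')(\theta)$. By Lemma 1, $S\psi'=1/N$ and

$$\phi(\mu)-\int\phi\,d\Pi_n=N(\mu-\bar x)H(\mu)-V(\mu)H'(\mu).\tag{6}$$

Apply (8) to $g=\phi\circ\psi'-s\psi'$, where $s$ is a subgradient of $\phi$ at $\psi'(t)$. Since $g\ge g(t)$, we get $H'\ge0$. The definition of $S$ gives $H>0$ to the left of $c$. Writing $\phi(\mu)=\mu-c+(c-\mu)_+$ gives $H<1/N$ to the right of $c$. So $H$ is bounded.

The $j$th consensus draw has density proportional to $e^{w_jN\{x_j\theta-\psi(\theta)\}}$. With $\tilde\mu=\sum_jw_j\mu_j$, integration by parts in this coordinate gives

$$NE\{(\mu_j-x_j)H(\tilde\mu)\}=E\{V(\mu_j)H'(\tilde\mu)\}.$$

The boundary terms vanish because $H$ is bounded. Combining this with (6),

$$E\phi(\tilde\mu)-\int\phi\,d\Pi_n=E\Big[\Big\{\sum_jw_jV(\mu_j)-V(\tilde\mu)\Big\}H'(\tilde\mu)\Big].$$

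Both laws have mean $\bar x$, so Jensen's inequality completes the proof. ∎

## Appendix B: Technical lemmas

Let $\Psi\in C^4(\alpha,\beta)$ satisfy $\Psi''>0$ and tend to infinity at any finite endpoint. For $z$ in the range of $\Psi'$, let $f=e^{-U}$ be the probability density proportional to $e^{z\theta-\Psi(\theta)}$. Then $U'=\Psi'-z$, and $f$ is bounded and vanishes at both endpoints. Its tails are exponentially bounded, locally uniformly in $z$, which justifies differentiating under the integrals below.

Let $F$, $Q$, and $b$ be the distribution function, quantile function, and mean of $f$. Expectations are under $\theta\sim f$, and primes denote derivatives at fixed $z$. For continuous integrable $g$, define

$$Sg(t)=\frac1{f(t)}\int_t^\beta(g-Eg)f\,d\theta.$$

We also set

$$\tau=S(\mathrm{id}),\qquad r=(\Psi'')^{-1/2},\qquad J(z,u)=f\{Q(u)\}.$$

The function $\tau>0$ is the Stein kernel of $f$ (Stein, 1986). Near $\beta$ we have $U'\ge c>0$, so $\tau(t)\le\int_0^{\beta-t}(|t-b|+s)e^{-cs}ds$. A similar bound holds near $\alpha$. Hence

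$$\tau(t)\le C(1+|t|),\qquad\text{and}\qquad\tau(t)\le C(\beta-t)\ \text{ near a finite }\beta.\tag{7}$$

The first lemma collects identities of a kind that is standard in Stein's method; see Ley et al. (2017).

**Lemma 1.** *We have $(Sg)'=U'Sg-g+Eg$ and $SU'=1$. With $A(t)=E\{U'(t)-U'(\theta)\}_+>0$ and $B(t)=E\{U'(\theta)-U'(t)\}_+>0$,*

$$f(t)(Sg)'(t)=A(t)E\big[\{g(\theta)-g(t)\}1_{\theta>t}\big]+B(t)E\big[\{g(\theta)-g(t)\}1_{\theta<t}\big].\tag{8}$$

*Moreover, $\partial_zQ=\tau(Q)$ and $\partial_z\tau=S\tau$.*

**Proof.** The first two identities follow from $f'=-U'f$. So do $A=f+U'F$ and $B=f-U'(1-F)$.

Denote the two expectations in (8) by $E_+$ and $E_-$. Then $Eg-g(t)=E_++E_-$ and $fSg=FE_+-(1-F)E_-$. Substituting these into the first identity gives (8).

Next, $\partial_zf=(\theta-b)f$, so $\partial_zF=-\tau f$. Differentiating $F(Q)=u$ gives $\partial_zQ=\tau(Q)$.

Let $v=\partial_zb=\mathrm{var}(\theta)$. Differentiating $\tau f=\int_t^\beta(\theta-b)f\,d\theta$ in $z$ gives

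$$f\,\partial_z\tau+(t-b)\tau f=\int_t^\beta\{(\theta-b)^2-v\}f\,d\theta.$$

Since $(\tau f)'=-(\theta-b)f$, integration by parts gives

$$\int_t^\beta(\theta-b)^2f\,d\theta=(t-b)\tau(t)f(t)+\int_t^\beta\tau f\,d\theta.$$

Letting $t\to\alpha$ shows that $E\tau=v$. The last two displays then give $\partial_z\tau=S\tau$. ∎

The next lemma transfers convexity from the potential to the Stein kernel, for every tilt.

**Lemma 2.** *If $r$ is convex, then $\tau$ is convex. If $r$ is concave, then $\tau$ is concave. If $\tau$ is affine, then $r$ is affine.*

**Proof.** Differentiating $\tau'=U'\tau-(t-b)$ twice gives $\tau'''-U'\tau''=U'''\tau+2U''\tau'$. Set $G=r\tau'-r'\tau$. Since $U''=r^{-2}$,

$$(f\tau'')'=\frac{2fG}{r^3},\qquad G'=r\tau''-r''\tau,\qquad\Big(\frac\tau r\Big)'=G\,U''.\tag{9}$$

If $\tau''\equiv0$, then $G\equiv0$, and so $r''\equiv0$. This proves the last claim.

We use two further observations. The reflection $t\mapsto-t$ preserves the signs of $r''$ and $\tau''$ and reverses the sign of $G$. Also, if $\beta$ is finite, then $U\to\infty$ at $\beta$, so $\int^\beta U''=\infty$.

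*The convex case.* Let $r''\ge0$, and suppose that $\tau''(t_0)<0$. By reflection, we may assume that $G(t_0)\le0$. Let $[t_0,t_1)$ be the maximal interval on which $\tau''<0$. By (9), $G$ is strictly decreasing there, and hence $f\tau''$ is decreasing. So $\tau''$ cannot return to zero, and $t_1=\beta$.

Since $f$ is bounded, there is $c>0$ such that $\tau''\le-c$ and $G\le-c$ near $\beta$. If $\beta=\infty$, the first bound forces $\tau\to-\infty$. If $\beta$ is finite, the second bound and (9) force $\tau/r\to-\infty$. Both contradict $\tau>0$.

*The concave case.* Let $r''\le0$, and suppose that $\tau''(t_0)>0$. We may assume that $G(t_0)\ge0$. The same argument gives $\tau''\ge c$ and $G\ge c$ near $\beta$.

If $\beta=\infty$, then $\tau$ grows at least quadratically, which contradicts (7). If $\beta$ is finite, then $\tau/r\to\infty$ by (9). But a positive concave $r$ satisfies $r(t)\ge c'(\beta-t)$ near $\beta$ for some $c'>0$, so $\tau/r$ is bounded by (7). This is again a contradiction. ∎

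**Lemma 3.** *Let $t=Q(u)$ and $\Delta_t(\theta)=\tau(\theta)-\tau(t)-\tau'(t)(\theta-t)$. Then*

$$\partial_z^2J(z,u)=-f(t)\tau(t)\tau''(t)-A(t)E\{\Delta_t(\theta)1_{\theta>t}\}-B(t)E\{\Delta_t(\theta)1_{\theta<t}\}.\tag{10}$$

*Consequently, for every $u$, $J(\cdot,u)$ is concave if $r$ is convex and convex if $r$ is concave. The concavity or convexity is strict unless $r$ is affine.*

**Proof.** By Lemma 1,

$$\partial_z\log J=(t-b)-U'(t)\tau(t)=-\tau'(t).$$

Differentiate again, using $\partial_zQ=\tau(Q)$ and $\partial_z\tau=S\tau$:

$$\partial_z^2J=f(t)\big\{\tau'(t)^2-\tau(t)\tau''(t)-(S\tau)'(t)\big\}.$$

Now fix $t$ and take $g(\theta)=\tau(\theta)-\tau'(t)\theta$. Then $(Sg)'(t)=(S\tau)'(t)-\tau'(t)^2$ and $g(\theta)-g(t)=\Delta_t(\theta)$. Identity (8) gives (10).

If $r$ is convex, then Lemma 2 gives $\tau''\ge0$ and $\Delta_t\ge0$, so every term on the right of (10) is nonpositive. If $r$ is also not affine, then $\tau$ is not affine. In that case $\Delta_t$ is positive on an open set, and the sum is strictly negative. The case of concave $r$ follows by reversing the signs. ∎
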